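# Two doubling constants: optimal comparisons on graphs and metric spaces via random covers and random jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension of a graph or a metric space can be measured by covering its balls or by weighing them. Covering leads to the metric doubling constant $\mathtt M$, and weighing leads to the least doubling constant $\mathtt K$ of a measure. The standard comparisons are $\mathtt M\le \mathtt K^4$ and $\mathtt K\le \mathtt M^{O(1)}$. We determine the optimal exponents. Every finite connected graph satisfies $\mathtt M=O(\mathtt K^{8/3}\log \mathtt K)$, and the exponent $8/3$ cannot be lowered. Every complete doubling metric space satisfies $c\,\mathtt K^{1/2}\le \mathtt M\le C\,\mathtt K^3\log\mathtt K$, and both sides are attained up to absolute constants. The left inequality comes from a dimension-free form of the Vol'berg–Konyagin theorem, in which the doubling measure is obtained from the stationary law of a jump process.

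## 1 Introduction

Many results on metric embeddings, proximity search and statistical learning depend on the number $\mathtt M$ of balls needed to cover a ball of twice the radius. Computing $\mathtt M$ means solving set cover problems, so it is often estimated through a measure for which doubling a radius multiplies the mass by at most $\mathtt K$. Analysts frequently need the opposite passage, from covers to a measure.

A recent instance is the work of Detering, Galimberti, Kratsios, Livieri and Neuman [3] on transductive learning from a single graph. Their embedding dimensions depend on $\mathtt M$. To control it on graphs of diameter two, they combine a spectral bound on $\mathtt K$ with the inequality
$$\mathtt M\le \mathtt K^4, \tag{1.1}$$
whose proof, as they note, does not use the diameter [3, Appendix D]. Since $\log_2\mathtt M$ and $\log_2\mathtt K$ play the role of dimensions, (1.1) multiplies the dimension by four.

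This raises a question. *What is the true rate of exchange between the two constants, and is it better on graphs than on general metric spaces?*

### 1.1 Contributions

For metric spaces, we find the optimal comparison in both directions, up to absolute constants. For graphs, we find the optimal exponent in (1.1), which is strictly smaller than for metric spaces. We also give a short construction of doubling measures whose loss relative to the covering numbers does not depend on the space.

### 1.2 Main results

**Informal theorem** (Theorems 3.1 and 3.3). *On graphs, the largest possible value of $\mathtt M$ is $\mathtt K^{8/3+o(1)}$. On complete metric spaces, the largest possible value of $\mathtt M$ has order $\mathtt K^3\log\mathtt K$, and the largest possible value of $\mathtt K$ has order $\mathtt M^2$.*

**From measures to covers.** We sample the centres of a cover from the measure. In a graph, one may cover a smaller concentric ball and then extend the cover along shortest paths. This gives several competing covers. We select three whose costs have product at most $\mathtt K^2\cdot\mathtt K^3\cdot\mathtt K^3$, up to logarithms, which explains the exponent $8/3$.

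**From covers to measures.** We let a particle jump to the centres of covers of the balls around it, at a rate that decreases slowly with the scale. In equilibrium, the flow into a ball from its surroundings is balanced by the flow out of it. This balance gives the doubling inequality.

### 1.3 Related works and frameworks

**Covers from measures.** That a doubling measure forces metric doubling goes back to Coifman and Weiss [2]. The packing argument behind (1.1) also gives the factor $4$ between the doubling and Karger–Ruhl dimensions in Gupta, Krauthgamer and Lee [5]. Our replacement for it uses the classical rounding of fractional covers [9, 11].

**Measures from covers.** Vol'berg and Konyagin [13] constructed doubling measures on compact doubling spaces, and Luukkainen and Saksman [10] treated complete spaces. Further constructions are due to Wu [14], Har-Peled and Mendel [6], and Käenmäki, Rajala and Suomala [7]. These distribute mass through a hierarchy of nets or cubes and give $\mathtt K\le\mathtt M^{O(1)}$. We know of no earlier determination of the optimal exponent in either direction.

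**Least doubling constants.** The invariant $\mathtt K$ was introduced by Soria and Tradacete [12]. Its relation to graph spectra is developed in [4], and its minimizers are studied in [1]. Our extremal graphs are sheets glued over a base, an idea familiar from Laakso's spaces [8].

### 1.4 Organization

Section 2 fixes notation, Section 3 states the results, and Section 4 presents the tools. Sections 5–7 prove the three theorems. The Appendix proves the tools.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may vary between occurrences.

**Metric spaces.** All spaces have at least two points. Balls $B(x,r)$ are closed and have their centres in the space. For $\lambda\ge1$, let $\mathtt N(\lambda)$ be the least integer such that, for every $r>0$, each ball of radius $\lambda r$ is covered by $\mathtt N(\lambda)$ balls of radius $r$. The *metric doubling constant* is $\mathtt M=\mathtt N(2)$, and the space is *doubling* if $\mathtt M<\infty$. The function $\mathtt N$ is nondecreasing, and $\mathtt N(4)\le\mathtt M^2$. Balls in a complete doubling space are compact.

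**Measures.** A Borel measure $\mu$ is *$K$-doubling* if
$$0<\mu(B(x,2r))\le K\mu(B(x,r))<\infty\qquad\text{for all }x\text{ and all }r>0.$$
The *least measure doubling constant* $\mathtt K$ is the infimum of the $K$ for which such a measure exists. One always has $\mathtt K\ge2$ [12].

**Graphs.** Graphs are finite, simple and connected, and their vertex sets carry the shortest path metric. Distances are integers, so for a $K$-doubling measure and an integer $\rho\ge0$,
$$\mu(B(x,2\rho+1))\le K\mu(B(x,\rho+\tfrac12))=K\mu(B(x,\rho)). \tag{2.1}$$

**Example 2.1.** Let $G$ have diameter at most two, maximal degree $\Delta$ and spectral radius $\Lambda$. Then $\mathtt K=1+\Lambda$ by [4], and $\mathtt M\le1+\Delta$ by [3]. Balls of radius one show that $\mathtt M=1+\Delta$. Since $\sqrt\Delta\le\Lambda\le\Delta$,
$$\mathtt K\le\mathtt M\le1+(\mathtt K-1)^2.$$
Complete graphs attain the first inequality and stars attain the second. Larger diameters behave differently, as we now show.

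## 3 Main results

### 3.1 The optimal exponent on graphs

**Theorem 3.1.**

1. *Every graph satisfies $\mathtt M\le C\,\mathtt K^{8/3}\log\mathtt K$.*
2. *For every integer $k\ge2$, there is a graph with $\mathtt K\le767\,k^3$ and $\mathtt M\ge k^8$.*

*Proof.* See Section 5.

### 3.2 A dimension-free construction of doubling measures

**Theorem 3.2.** *Let $X$ be a complete doubling metric space, and let $0<\varepsilon\le1$. There is a Borel measure $\mu$, positive and finite on balls of positive radius, such that*
$$\mu(B(x,\lambda r))\le C_\varepsilon\,\lambda^{\varepsilon}\,\mathtt N\big((1+\varepsilon)\lambda\big)\,\mu(B(x,r)) \tag{3.1}$$
*for all $x\in X$, $r>0$ and $\lambda\ge1$.*

*Proof.* See Section 6.

If $\mathtt N(\lambda)=O(\lambda^s)$, then (3.1) gives a measure with growth $O(\lambda^{s+\varepsilon})$, which is the theorem of [10, 13]. The additional information is that $C_\varepsilon$ is independent of $X$. This makes (3.1) effective at $\lambda=2$, however large the dimension.

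### 3.3 The optimal comparison on metric spaces

**Theorem 3.3.**

1. *Every complete doubling metric space satisfies*
$$c\,\mathtt K^{1/2}\le\mathtt M\le C\,\mathtt K^3\log\mathtt K.$$
2. *For every $k=2^\ell$ with integer $\ell\ge2$, there is a finite metric space with $\mathtt K\le Ck$ and $\mathtt M\ge\frac12k^3\log_2k$.*
3. *For every integer $m\ge32$, there is a finite metric space with $\mathtt M\le4m+2$ and $\mathtt K\ge m^2/2$.*

*Proof.* See Section 7.

**Remark 3.1.** By part 3, one cannot replace $\mathtt N((1+\varepsilon)\lambda)$ with $\mathtt N(\lambda)$ in (3.1). Two finer questions on graphs are not settled here: whether Theorem 3.1 needs its logarithm, and whether $\mathtt K\le C\mathtt M^2$ improves for graphs.

## 4 Main technical tools

### 4.1 Main technical tool for the upper bounds on $\mathtt M$

The following two estimates are standard.

**Proposition 4.1.** *Let $\mu$ be $K$-doubling, and let $o$ be a point.*

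1. *Let $R>0$ and $0<\eta\le1$. A subset of $B(o,R)$ with mutual distances at least $\eta R$ has at most $K^{\lceil\log_2(9/\eta)\rceil}$ points.*
2. *Let $Z\subset B(o,t)$ be finite and nonempty, with $t>0$, and let $\rho\ge0$. If $\mu(B(o,t+\rho))\le Q\,\mu(B(z,\rho))$ for every $z\in Z$, then $Z$ is covered by at most $1+Q\log\#Z$ balls of radius $\rho$.*

*Proof.* See Appendix A.1.

### 4.2 Main technical tools for the extremal graphs

Let $T$ be a finite tree with metric $d$, and let $\nu,\tau:T\to\{0,1,2,\dots\}$. For $k\ge2$, define the *lifted graph* $G_k$ as follows. Its vertices are the pairs $(v,w)$, where $v\in T$ and $w$ is a word of length $\nu(v)$ over $[k]$. Two vertices $(v,w)$ and $(v',w')$ are adjacent when $v,v'$ are adjacent and one of the words is a prefix of the other.

We will spread mass $k^{\tau(v)}$ evenly over the vertices above $v$. The radius at which a ball centred above $v$ reaches mass of order $k^s$ is then
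$$D_s(v)=\min\{d(v,v')+d(v',v''):\ \tau(v'')-\nu(v')\ge s\},\qquad s\in\mathbb Z, \tag{4.1}$$
where $\min\emptyset=\infty$.

**Proposition 4.2.** *Suppose that $\nu$ vanishes at some vertex and that*
$$2D_s(v)\le D_{s+3}(v)\qquad\text{for all }v\in T,\ s\in\mathbb Z. \tag{4.2}$$
*Then $G_k$ is connected and $\mathtt K(G_k)\le\#T\cdot k^3$.*

*Proof.* See Appendix A.2.

**Proposition 4.3.** *There are a tree $T$ with $767$ vertices, functions $\nu,\tau$ satisfying (4.2), and vertices $o,x$ such that $\nu(o)=0$, $d(o,x)=241$, and $\nu=8$ throughout $B(x,120)$.*

*Proof.* See Appendix A.3.

## 5 Proof of Theorem 3.1

**Part 1.** Take a $K$-doubling measure $\mu$ with $K=2\mathtt K$. Fix a vertex $o$ and an integer $r\ge0$. It suffices to cover $B(o,2r+1)$ by $CK^{8/3}\log K$ balls of radius $r$. Write $V(a)=\mu(B(o,a))$ and $h=\lfloor r/100\rfloor$.

For an integer $\rho\in[0,r-h]$, put $t=r+1+h+\rho\le2r+1$. Let $Z$ be a maximal subset of $B(o,t)$ with mutual distances at least $h+1$. Since $h+1\ge(2r+1)/200$, Proposition 4.1(1) gives $\log\#Z\le C\log K$.

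Following a shortest path towards $o$, every vertex of $B(o,2r+1)$ is within $r-h-\rho$ of $B(o,t)$, and hence within $r-\rho$ of $Z$. By Proposition 4.1(2), the ball $B(o,2r+1)$ is therefore covered by at most $1+CQ(\rho)\log K$ balls of radius $r$, where
$$Q(\rho)=\frac{V(r+1+h+2\rho)}{\min_{z\in B(o,t)}\mu(B(z,\rho))}.$$

Let $z\in B(o,t)$. Apply (2.1) twice or three times, and use $B(z,a)\supset B(o,a-t)$. This gives
$$\mu(B(z,\rho))\ge K^{-2}\,V(3\rho+2-r-h),\qquad \mu(B(z,\rho))\ge K^{-3}\,V(7\rho+6-r-h). \tag{5.1}$$

We use three radii, all of which lie in $[0,r-h]$:
$$\rho_0=r-h,\qquad \rho_1=\Big\lfloor\frac{r+1-5h}{2}\Big\rfloor,\qquad \rho_2=\Big\lfloor\frac{4r+1}{7}\Big\rfloor.$$
Set $a_1=2r+2-4h$, $a_2=2.3r+6$ and $a_3=3r+1-h$. The first estimate in (5.1) gives
$$Q(\rho_0)\le K^2\,V(a_3)/V(a_1).$$
From $h\le r/100$, $\rho_1\ge(r-5h)/2$ and $\rho_2\ge(4r-5)/7$, we obtain
$$r+1+h+2\rho_i\le a_i,\qquad 7\rho_i+6-r-h\ge a_{i+1}\qquad(i=1,2).$$
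The second estimate in (5.1) then gives
$$Q(\rho_1)\le K^3\,V(a_1)/V(a_2),\qquad Q(\rho_2)\le K^3\,V(a_2)/V(a_3).$$
Thus $Q(\rho_0)Q(\rho_1)Q(\rho_2)\le K^8$. One of the factors is at most $K^{8/3}$, as required.

**Part 2.** Lift the tree of Proposition 4.3. By Proposition 4.2, $\mathtt K(G_k)\le767k^3$.

All $k^8$ vertices above $x$ lie within distance $241$ of the unique vertex above $o$. A path of length at most $120$ starting above $x$ projects into $B(x,120)$, where $\nu=8$, so its word never changes. Hence a ball of radius $241/2$ contains at most one vertex above $x$. It follows that $\mathtt M(G_k)\ge k^8$. ∎

## 6 Proof of Theorem 3.2

Put $q=(1+\varepsilon)^{1/4}$, $\delta=\varepsilon/2$ and $\theta=(1-1/q)/2$. Fix $o\in X$. For each integer $n\ge1$, choose a finite set $X_n\subset B(o,n)$ such that every point of $B(o,n)$ is within $1/n$ of $X_n$.

**The jump process.** Let $x\in X_n$, and let $i\ge1$ and $j$ be integers with $q^j\ge1/n$. Cover $B(x,q^j)$ by at most $\mathtt N(q^i)$ balls of radius $q^{j-i}$, each meeting $B(x,q^j)$. For each centre $y$ lying in $B(o,n)$, choose $y'\in X_n$ with $d(y,y')\le1/n$. Let $x$ jump to $y'$ at rate
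$$q^{-\delta(i+j)}/\mathtt N(q^i).$$

The jumps from $x$ with a given $j$ have length at most $3q^j$ and total rate at most $C_\varepsilon q^{-\delta j}$. These rates are summable over the permitted $j$. We have thus defined a continuous-time Markov chain on a finite set. Let $\mathcal L$ be its generator and $\mu_n$ a stationary probability measure. Then $\int\mathcal L\varphi\,d\mu_n=0$ for every function $\varphi$.

**The balance inequality.** Suppose that $B(z,r)\subset B(o,n)$ and $1/n\le\theta r$, and let $\lambda\ge1$. We use the test function
$$\varphi(x)=\big(1-d(x,z)/r\big)_+.$$
For $x\in B(z,r)$, the bounds on rates and jump lengths give
$$\mathcal L\varphi(x)\ge-C_\varepsilon\sum_{j\in\mathbb Z}q^{-\delta j}\min\{1,3q^j/r\}\ge-C_\varepsilon r^{-\delta}. \tag{6.1}$$
The series converges at both ends because $0<\delta<1$.

For $x\notin B(z,r)$ we have $\varphi(x)=0$, so every jump contributes nonnegatively to $\mathcal L\varphi(x)$. Suppose in addition that $x\in B(z,\lambda r)$. Choose $j$ minimal with $q^j\ge\lambda r$, and then $i$ minimal with $q^{j-i}\le r/q$. This pair is permitted, and it satisfies $q^j<q\lambda r$ and $q^i<q^3\lambda$.

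Since $z\in B(x,q^j)$, some centre $y$ of the corresponding cover has $d(y,z)\le r/q$. This centre lies in $B(o,n)$, and $\varphi(y')\ge1-1/q-\theta=\theta$. Therefore
$$\mathcal L\varphi(x)\ge\frac{\theta\,(q^4\lambda^2r)^{-\delta}}{\mathtt N(q^3\lambda)}\qquad\text{for }x\in X_n\cap\big(B(z,\lambda r)\setminus B(z,r)\big). \tag{6.2}$$

Integrate $\mathcal L\varphi$ against $\mu_n$. The factors $r^{-\delta}$ in (6.1) and (6.2) cancel, and we obtain
$$\mu_n(B(z,\lambda r))\le C_\varepsilon\lambda^\varepsilon\,\mathtt N(q^3\lambda)\,\mu_n(B(z,r)). \tag{6.3}$$

**Passage to the limit.** For large $n$, taking $z=o$, $r=1$ and $\lambda=n$ in (6.3) shows that $\mu_n(B(o,1))>0$. Rescale so that this mass equals $1$. By (6.3), the measures are then uniformly bounded on each ball. Balls are compact, so a subsequence converges vaguely to a Radon measure $\mu$ with $\mu(B(o,1))\ge1$.

Along this subsequence, for fixed $z,r,\lambda$,
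$$\mu(B(z,\lambda r))\le\liminf_n\mu_n(B(z,q\lambda r)),\qquad \limsup_n\mu_n(B(z,r))\le\mu(B(z,r)).$$
Applying (6.3) with $q\lambda$ in place of $\lambda$ yields (3.1), since $q^4=1+\varepsilon$. Finally, (3.1) and $\mu\ne0$ imply that every ball of positive radius has positive mass. ∎

## 7 Proof of Theorem 3.3

**Part 1.** Theorem 3.2 with $\varepsilon=1$ and $\lambda=2$ gives $\mathtt K\le C\,\mathtt N(4)\le C\mathtt M^2$.

For the other inequality, let $\mu$ be $K$-doubling with $K=2\mathtt K$. Let $Z$ be a maximal subset of $B(o,R)$ with mutual distances at least $R/5$, and put $\rho=2R/7$. For $z\in Z$,
$$B(o,R+\rho)\subset B(z,2R+\rho)=B(z,8\rho).$$
Proposition 4.1, with $Q=K^3$, covers $Z$ by $CK^3\log K$ balls of radius $\rho$. Since $2/7+1/5<1/2$, the concentric balls of radius $R/2$ cover $B(o,R)$.

**Part 2.** The logarithm comes from a standard set system whose fractional and integral covering numbers differ. Let
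$$\mathcal S=\{S\subset[\ell]:\#S\ge\ell/2\}.$$
Then $k/2\le\#\mathcal S\le k$, and each $i\in[\ell]$ belongs to at least half of these sets.

The space consists of two points $o,o'$ and one *group* for each $g\in[k]^3$. The group contains points $x_{g,S}$ and $z_{g,S}$ for $S\in\mathcal S$, and points $y_{g,i}$ for $i\in[\ell]$. Distinct points of groups $g,g'$ are at distance

- $16$ if $(g_1,g_2)=(g'_1,g'_2)$;
- $32$ if $g_1=g_1'$ and $g_2\ne g_2'$;
- $64$ if $g_1\ne g_1'$;

with the following exceptions:
$$d(x_{g,S},z_{g,S})=4,\qquad d(y_{g,i},x_{g,S})=d(y_{g,i},z_{g,S})=8\ \text{ if }i\in S,$$
$$d(x_{g,S},x_{g',S'})=60\ \text{ if }g_1\ne g_1'.$$
The point $o$ is at distance $30$ from the $x$-points and $34$ from the $y$- and $z$-points. The point $o'$ is at distance $32$ from all group points, and $d(o,o')=2$.

*This is a metric.* Consider three group points. If they share $(g_1,g_2)$, then either all sides lie in $[8,16]$, or one side is $4$ and the other two are equal. If they share only $g_1$, the two longest sides equal $32$. Otherwise, two sides lie in $\{60,64\}$ and the third lies in $[4,64]$. Triangles containing $o$ or $o'$ are checked directly from the listed values.

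*The measure.* Give each $x$-, $z$- and $y$-point mass $k^{-2}$, $k^{-1}$ and $\ell^{-1}$, respectively. Give $o$ mass $k$ and $o'$ mass $k^2$. Each group has mass between $1$ and $3$, and all $x$-points together have mass at most $k^2$. Up to absolute constants, balls centred at group points have the following masses.

| radius | $[4,8)$ | $[8,16)$ | $[16,32)$ | $[32,64)$ | $\ge64$ |
|---|---|---|---|---|---|
| mass | at least $k^{-1}$ | $1$ | $k$ | $k^2$ | $k^3$ |

For radii below $4$, doubling multiplies the mass by at most $k+1$. The same holds at $o$ for radii below $2$. All remaining balls centred at $o$ or $o'$ have mass at least $k^2$, out of a total of $O(k^3)$. Hence $\mathtt K\le Ck$.

*The covering number.* The ball $B(o,30)$ contains every $x$-point. The points $x_{g,S}$ in any one ball of radius $15$ have the same $g$, and their sets $S$ have a common element. Suppose that at most $\ell/2$ such balls meet the $x$-points of a group, and choose one common element for each ball. The complement of the chosen elements belongs to $\mathcal S$ and indexes an uncovered point. Thus $\mathtt M\ge k^3\ell/2$.

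**Part 3.** Put $P=2m^2$. The space is a disjoint union of classes $A_1,\dots,A_{m^2}$, each consisting of one *hub* and $m$ *leaves*. Within $A_i$, two leaves are at distance $2(P+i)$, and each leaf is at distance $P+i+1$ from the hub. Points of different classes $A_i,A_j$ are at distance
$$\begin{cases}2(P+\max\{i,j\})&\text{if }|i-j|\le m,\\ 4P&\text{if }m<|i-j|\le2m,\\ 6P&\text{if }|i-j|>2m.\end{cases}$$

*This is a metric.* The first value lies in $[2P,3P]$, and two steps of that kind change the index by at most $2m$. This settles triangles meeting three classes. Each class is itself a metric space of diameter at most $3P$, and its points are equidistant from any outside point. This settles the other triangles.

*The covering number.* Consider $B(x,t)$ with $x\in A_i$.

- If $t<4P$, every other class $A_j$ in the ball satisfies $|i-j|\le m$ and $P+j\le t/2$. With at most one exception, it also satisfies $P+j+1\le t/2$ and is covered from its hub. Cover $A_i$ and the exceptional class point by point. This uses at most $4m+2$ balls.
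- If $4P\le t<6P$, the ball meets at most $4m+1$ classes, and each is covered from its hub.
- If $t\ge6P$, one ball covers any $m$ consecutive classes, so $m$ balls suffice.

Hence $\mathtt M\le4m+2$.

*The measure.* Suppose that $\mu$ is $K$-doubling with $K\le m^2/2$. For $i>m$ and a leaf $z\in A_i$, the ball $B(z,P+i)$ equals $\{z\}$, while its double contains $A_{i-m},\dots,A_{i-1}$. Summing over the leaves gives
$$\mu(A_i)\ge\frac2m\sum_{j=i-m}^{i-1}\mu(A_j).$$
Put $a=\min_{i\le m}\mu(A_i)$. By induction on $i$, we get $\mu(A_i)\ge2^{\lceil i/m\rceil-1}a$. In particular, the total mass is at least $2^{m-1}a$.

On the other hand, $B(x,P)=\{x\}$ for every $x$, and $B(x,8P)$ is the whole space. The total mass is therefore at most $K^3a<m^6a$. This is a contradiction for $m\ge32$. ∎

# Appendix

## A Proofs of main technical tools

### A.1 Proof of Proposition 4.1

For part 1, the balls $B(z,\eta R/3)$ around the given points are disjoint and lie in $B(o,2R)$. Since $B(o,2R)\subset B(z,3R)$, each carries at least a fraction $K^{-\lceil\log_2(9/\eta)\rceil}$ of its mass.

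For part 2, sample $n=\lfloor Q\log\#Z\rfloor+1$ independent points from the normalized restriction of $\mu$ to $B(o,t+\rho)$. The probability that some $B(z,\rho)$ contains none of them is at most $\#Z\,e^{-n/Q}<1$. ∎

### A.2 Proof of Proposition 4.2

Consider a walk in $T$ from $v$ to $v''$ on which $\nu$ attains its minimum at $v'$. Every lift of this walk preserves the first $\nu(v')$ letters of the word. Conversely, suppose that $(v,w)$ and $(v'',w'')$ agree in these letters. Extend both words arbitrarily, and use prefixes of $w$ until $v'$ and prefixes of $w''$ afterwards. This gives a lift joining the two vertices. In particular, $G_k$ is connected.

Set $\mu(v,w)=k^{\tau(v)-\nu(v)}$. The endpoints of the lifts starting at $(v,w)$ have total mass $k^{\tau(v'')-\nu(v')}$. For fixed $v''$, these sets of endpoints are nested as the walk varies. Writing $F(v,r)=\max\{s:D_s(v)\le r\}$, we obtain
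$$k^{F(v,r)}\le\mu\big(B((v,w),r)\big)\le\#T\cdot k^{F(v,r)}.$$
Condition (4.2) gives $F(v,2r)\le F(v,r)+3$, and the result follows. ∎

### A.3 Proof of Proposition 4.3

**The tree.** Take a path with vertices labelled $-66,-65,\dots,483$, called the *line*. At $213$ attach a second path, the *branch*, labelled $214,\dots,430$. The tree has $550+217=767$ vertices. Define $\nu$ and $\tau$ by the following tables.

| line | $\le0$ | 1–58 | 59–94 | 95–120 | 121–361 | 362–410 | 411–482 | 483 |
|---|---|---|---|---|---|---|---|---|
| $\nu$ | 0 | 2 | 4 | 5 | 8 | 6 | 5 | 3 |

| line | $-66$ | $-65$ to $-12$ | $-11$ to 57 | 58–93 | 94–171 | 172–243 | 244–313 | $\ge314$ |
|---|---|---|---|---|---|---|---|---|
| $\tau$ | 5 | 4 | 3 | 4 | 5 | 6 | 7 | 8 |

| branch | 214–243 | 244–305 | 306–402 | 403–426 | 427–429 | 430 |
|---|---|---|---|---|---|---|
| $\nu$ | 8 | 8 | 5 | 5 | 4 | 3 |
| $\tau$ | 6 | 7 | 7 | 8 | 8 | 8 |

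Let $o=0$ and $x=241$ on the line. Then $\nu=8$ on $B(x,120)$. It remains to prove (4.2).

Put $\gamma=\tau-\nu$. Since $\gamma\ge-3$ and $\tau\le8$, we have $D_s=0$ for $s\le-3$ and $D_s=\infty$ for $s\ge9$. Only $-2\le s\le5$ needs checking. Rewrite (4.1) as
$$D_s(v)=\min_{v'}\big(d(v,v')+W_s(v')\big),\qquad W_s(v')=d\big(v',\{\tau\ge s+\nu(v')\}\big). \tag{A.1}$$
Below, $t$ is the label of $v$.

**Step 1: terms with $v'\le120$.** On an interval where $\nu$ is constant, $W_s$ is $1$-Lipschitz or identically infinite. Hence $v'-W_s(v')$ is largest at the right endpoint. The endpoint values are as follows, where a dash means $-\infty$ and $p_s$ is the column maximum.

| $s$ | $\le0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $v'=0$ | 0 | 0 | 0 | 0 | −12 | −66 | −172 | −244 | −314 |
| $v'=58$ | 58 | 58 | 58 | 22 | −56 | −128 | −198 | – | – |
| $v'=94$ | 94 | 94 | 16 | −56 | −126 | – | – | – | – |
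| $v'=120$ | 120 | 68 | −4 | −74 | – | – | – | – | – |
| $p_s$ | 120 | 94 | 58 | 22 | −12 | −66 | −172 | −244 | −314 |

Since $d(v,v')\ge t-v'$, the minimum of these terms in (A.1) is at least $t-p_s$. Equality holds when $t\ge120$.

**Step 2: terms with $v'$ labelled above $120$.** For $s\ge-2$, let $E_s$ be the set of vertices labelled above $120$ at which $\gamma\ge s$. We claim that the minimum of these terms is $d(v,E_s)$. As $W_s=0$ on $E_s$, it suffices to show that $W_s(v')\ge d(v',E_s)$.

- If $\nu(v')=8$, then $\{\tau\ge s+8\}\subset E_s$.
- If $\tau(v')=8$, then either $v'\in E_s$ or $W_s(v')=\infty$.
- Otherwise $v'$ lies in the part 306–402 of the branch. For $s\le2$ it belongs to $E_s$, and for $s\ge4$ we have $W_s(v')=\infty$. For $s=3$, the nearest vertex with $\tau=8$ is $403$ on the branch, which belongs to $E_3$.

**Step 3: vertices with $t>120$.** The first two steps give
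$$D_s(v)=\min\{t-p_s,\ d(v,E_s)\}.$$

Consider first $s=-2$. Here $D_{-2}(v)=\min\{t-120,(172-t)_+\}$. Whenever this is nonzero, $D_1(v)=t-94$, which is at least twice as large.

For $s\ge-1$, view the tree as three arms issuing from $213$: the lower line, the upper line and the branch. Put $L^1_s=213-p_s$. Let $L^2_s$ and $L^3_s$ be the distances from $213$ to $E_s$ along the upper line and the branch, and put $e_s=\min_aL^a_s$.

| $s$ | −1 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|---|
| $L^1_s$ | 93 | 93 | 119 | 155 | 191 | 225 | 279 | 385 | 457 | 527 |
| $L^2_s$ | 31 | 101 | 149 | 149 | 198 | 270 | 270 | ∞ | ∞ | ∞ |
| $L^3_s$ | 31 | 93 | 93 | 93 | 190 | 214 | 217 | ∞ | ∞ | ∞ |
| $e_s$ | 31 | 93 | 93 | 93 | 190 | 214 | 217 | 385 | 457 | 527 |

If $v$ lies on arm $a$ at distance $u$ from $213$, then
$$D_s(v)=\min\{(L^a_s-u)_+,\ u+e_s\}.$$
This is the distance from $u$ to the complement of the interval $I^a_s=(-e_s,L^a_s)$. The table shows that, for $-1\le s\le5$ and $a=1,2,3$,
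$$2L^a_{s+3}\ge3L^a_s+e_s,\qquad 2e_{s+3}\ge3e_s+L^a_s.$$
Thus $I^a_{s+3}$ contains the interval concentric with $I^a_s$ and twice as long. If $I^a_s$ has centre $u_0$ and radius $b$, then
$$D_{s+3}(v)\ge(2b-|u-u_0|)_+\ge2(b-|u-u_0|)_+=2D_s(v).$$

**Step 4: vertices with $t\le120$.** Here $\gamma\ge0$, so only $1\le s\le5$ matters.

If $t\le0$, then $\gamma\ge3$ and $D_1=D_2=D_3=0$. Moreover $D_4,D_5\le66$ and $D_7,D_8\ge244$, so (4.2) holds.

Now let $1\le t\le120$. We claim that $D_s(v)\ge t-p_s$ for $4\le s\le8$. Step 1 handles $v'\le120$. Any other finite term in (A.1) has $\nu(v')\in\{3,4\}$, which forces $s\le5$ and $d(v,v')\ge307>t-p_s$. This proves the claim, and so
$$D_4\ge t+12,\quad D_5\ge t+66,\quad D_6\ge t+172,\quad D_7\ge t+244,\quad D_8\ge t+314.$$

Taking $v'=v''$ in (4.1) gives upper bounds. We have $D_1=0$ for $t\le58$ and $D_1\le26$ otherwise. Also,
$$D_2\le\min\{t,|t-58|\},\qquad D_3\le t,\qquad D_4\le t+12,\qquad D_5\le t+66.$$
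For $1\le t\le120$, these bounds give $2D_s\le D_{s+3}$ for $s=1,\dots,5$. This completes the proof. ∎
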